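# Heisenberg Group Codes for Classical and Classical-Quantum Channels: Capacity Bounds and Ihara's Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study group codes over the non-Abelian Heisenberg group of order $q^3$, $q$ odd. For prime $q$ all subgroups are allowed as codes, and for other $q$ the codes must also be $\mathbb F_q$-linear. Capacity is defined along sequences of block lengths. For every classical or classical-quantum channel with no two orthogonal outputs, we give single-letter upper and lower bounds on the group capacity. The bounds coincide in two regimes. They always differ by at most $1/A(q)$ in $q$-ary units, where Ihara's constant $A(q)$ is the largest asymptotic ratio of rational points to genus for curves over $\mathbb F_q$. Our main result is that no group code can avoid this arithmetic term. On an explicit family of erasure channels, the group capacity falls below the upper bound by $(1+o(1))/A(q)$ as $q\to\infty$. The converse reconstructs algebraic curves with many rational points from an arbitrary nearly optimal group code.

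## I. Introduction

A group code is a subgroup of $G^n$, where the finite group $G$ is the channel input alphabet. The subject goes back to Slepian [2] and was developed for coded modulation by Loeliger [3]. For Abelian $G$, Como and Fagnani [4] found the capacity on symmetric channels, and Sahebi and Pradhan [5] treated general discrete channels. Pang, Pradhan and Mahdavifar [1] extended the theory to the one-shot regime and to classical-quantum (CQ) channels. These formulas all have the same shape: each subgroup of the code gives one mutual information constraint, and a random homomorphism meets the constraints.

Much less is known for non-Abelian groups. Their Hamming distances were studied in [6], [7], with negative conclusions, and the rates in [8] were obtained by dropping the requirement that the code be a subgroup. The difficulty is that a code contains the commutators of its codewords. These are coordinatewise products, and products of randomly chosen words span too large a space to be decoded.

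We consider the Heisenberg group over $\mathbb F_q$. For prime $q$ it is the non-Abelian group of order $q^3$ and exponent $q$. Its capacity turns out to involve a constant from number theory. Let $N_q(g)$ be the largest number of rational points on a curve of genus $g$ over $\mathbb F_q$, and let
$$A(q)=\limsup_{g\to\infty}N_q(g)/g .$$
It is known that $c\log_2 q\le A(q)\le\sqrt q-1$ for an absolute $c>0$ [12], [11]. The upper bound is attained when $q$ is a square [9], [10].

Our contributions are the following. Rates are in $q$-ary units, and codes are $\mathbb F_q$-linear, which is automatic for prime $q$. Let $I_G$ be the mutual information for a uniform input. Let $I_Z$ be the same quantity conditioned on the coset of the center, and let $I_{\rm ab}$ be the best mutual information for an input uniform on a coset of an Abelian linear subgroup.

1. For every CQ channel with no two orthogonal outputs, the group capacity $C$ satisfies (Theorem 1)
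$$\max\Big\{I_{\rm ab},\min\Big\{I_G,\,2I_Z-\frac1{A(q)}\Big\}\Big\}\le C\le\max\big\{I_{\rm ab},\min\{I_G,2I_Z\}\big\}.$$

2. Consider the channel that reveals the central coordinate with probability $2u$ and the other two coordinates with probability $u$, for fixed $u\le 1/15$. Its Shannon capacity and the upper bound above both equal $4u$. Its group capacity is (Theorem 2)
$$C=4u-\frac{1+o(1)}{A(q)}\qquad(q\to\infty).$$

The second statement is the main result. For square $q$, the loss is $(1+o(1))/\sqrt q$. For prime $q$, finding the loss to first order is equivalent to finding $A(q)$ to first order. We do not determine the capacity exactly in the range where the two bounds differ, and we do not treat other non-Abelian groups.

The achievability proof uses random rank-two bundles on curves. It combines averaging over divisor classes, as in Vlăduţ [20], with a function-field form of Loeliger's averaging for lattices [21]. The first converse rests on Kneser's theorem for codes, due to Mirandola and Zémor [13].

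The main new element is an inverse theorem: a decodable code with almost minimal commutator subgroup comes from curves of small genus. Its classical model is Castelnuovo theory for points in uniform position [14]. Related inverse theorems treat MDS codes whose squares have minimal or next-to-minimal dimension [13], [17], and subspaces of a function field that is given in advance [15], [16]. Recovering the curve of a known algebraic-geometry code from its quadrics is studied in [18]. Our setting differs in that no curve is given, the points need not be in uniform position, and the excess dimension is linear in the block length. The alphabet penalties known to us for arbitrary codes with a multiplication property concern worst-case erasures and have order $1/q$ [19].

Section II gives the definitions and Section III the code ensemble. Sections IV and V contain the two theorems, and Section VI gives examples. The inverse theorem is proved in the Appendix.

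## II. Preliminaries

### A. Channel model

A CQ channel maps each input $x$ to a density operator $\rho_x$ on a finite-dimensional system $Y$. Classical channels are the case of commuting $\rho_x$. We call the channel *confusable* if $\rho_x\rho_{x'}\ne0$ for all $x,x'$. Logarithms and entropies are to base $q$.

### B. Groups and group codes

Let $q$ be an odd prime power, let $V=\mathbb F_q^2$, and put $v\wedge v'=v_1v_2'-v_2v_1'$. The Heisenberg group is $G=V\times\mathbb F_q$ with
$$(v,z)(v',z')=(v+v',\,z+z'+v\wedge v').$$
Its center is $Z=\{0\}\times\mathbb F_q$. The commutator of the two elements above is $(0,2\,v\wedge v')$.

A *group code* is a subgroup $\mathbb C\le G^n$ that is also a subspace of $\mathbb F_q^{3n}$. When $q$ is prime, every subgroup qualifies, because the sum of two elements differs from their product by a power of their commutator. Every proper linear subgroup of $G$ has an image of dimension at most one in $V$, so its group law is addition.

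For $X$ uniform on $G$, put
$$I_G=I(X;Y),\qquad I_Z=I(X;Y\mid XZ),$$
where $XZ$ is the coset of $X$. Let $I_{\rm ab}$ be the maximum of $I(X;Y)$ over inputs uniform on a coset of a proper linear subgroup. Note that $I_Z\le I_{\rm ab}$.

### C. Definition of achievability

A codebook is a coset $x\mathbb C$, used with uniform messages and an arbitrary decoding measurement. The *group capacity* $C$ is the supremum of the limiting rates of sequences of such codebooks with $n\to\infty$ and average error tending to zero.

We allow the block lengths to run through a subsequence, matching the upper limit in the definition of $A(q)$. The definition in [1] asks for all large $n$. Our upper bounds hold under either convention.

### D. Products of codes

For subspaces $U,U'$ of $\mathbb F^n$, over any field, $UU'$ denotes the span of the coordinatewise products, and $U^m$ denotes the $m$-fold product. For $E,E'\subseteq(\mathbb F^2)^n$ we define $E\wedge E'$ in the same way. We write $U|_S$ for the restriction to $S$ and $U_S$ for the subspace vanishing on $S$.

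Suppose that $U$ and $U'$ have full support. Take the finest partition of the coordinates into blocks $b$ such that $UU'=\bigoplus_b(UU')|_b$. Kneser's theorem for codes [13] states that
$$\dim (UU')|_b\ge\dim U|_b+\dim U'|_b-1\quad\text{for every block }b.\tag{1}$$

From now on $\mathbb F$ is the algebraic closure of $\mathbb F_q$. Extending scalars to $\mathbb F$ changes neither ranks nor minimum distances.

**Lemma 1.** *Let $E\subseteq(\mathbb F^2)^n$ have rank two at every coordinate, and let $E\wedge E$ have minimum distance at least $d$. Then every subspace $E'\subseteq E$ satisfies*
$$\dim(E'\wedge E)\ge\dim E'-n/d.$$

*Proof.* Work on the support of $E'$, and choose $a\in E'$ with no zero there. Put $U=\{\lambda:\lambda a\in E'\}$ and $U'=a\wedge E$. Both have full support, and $UU'\subseteq E'\wedge E$. The kernel of $a\wedge\cdot$ on $E'$ is $Ua$, so $\dim U+\dim U'\ge\dim E'$. Each block of $UU'$ supports a nonzero word of $E\wedge E$, so there are at most $n/d$ blocks. Now sum (1) over the blocks. ∎

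### E. Curves

We use the Riemann–Roch and Clifford theorems [26]. We also use the consequence of Weil's bound that a curve of genus $g$ has at least $\big(q^r-(2+7g)q^{r/2}\big)/r$ places of degree $r$ [26].

By the definition of $A(q)$, there is a constant $L_q\ge1$ such that
$$N_q(g)\le(A(q)+1)\,g+L_q\qquad\text{for all }g.\tag{2}$$

## III. The Group Code Ensemble

**Lemma 2.** *Suppose that a curve of genus $g$ over $\mathbb F_q$ has $n$ distinct rational points $P_1,\dots,P_n$, with $n$ large. Let $k\ge1$ and $k+g-1\le m\le n$. There is a random group code $\mathbb C\le G^n$ such that $\dim\mathbb C\ge k+m$ with probability at least $1-q^{k-2n}$, and*
$$\Pr[x\in\mathbb C]\le\begin{cases}7n\,q^{m-n},&x\in Z^n\setminus\{0\},\\ q^{k+m-3n},&x\notin Z^n.\end{cases}\tag{3}$$

*Proof.* **The central layer.** Put $e=k+2g-2$. Choose a line bundle $\mathcal L$ uniformly among the $h$ classes of degree $e$, with independent uniform trivializations at the $P_i$. Let $B_0\subseteq\mathbb F_q^n$ be the evaluation of its sections. Then $\dim B_0\le k+g-1$.

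Fix $z\ne0$ of weight $w$. Let $a_e$ count the effective divisors of degree $e$ that contain $P_i$ exactly when $z_i=0$. The expected number of sections evaluating to $z$ is $a_e(q-1)^{1-w}/h$.

Put $r=3n$. In degree $e+r$ evaluation is surjective, so the same expectation equals $q^{e+r+1-g-n}$. Adding a place of degree $r>e$ to a divisor of degree $e$ is injective on pairs. Hence $a_e\,q^r/(2r)\le a_{e+r}$, and
$$\Pr[z\in B_0]\le 6n\,q^{k+g-1-n}.$$
Let $B$ be a uniform $m$-dimensional subspace containing $B_0$. Then $\Pr[z\in B]\le7n\,q^{m-n}$.

**The quotient layer.** Put $\nu=4n$ and choose a place $Q$ of degree $\mu=2\nu-e>\nu$. Choose line bundles $\mathcal M_1,\mathcal M_2$ of degree $\nu$ with $\mathcal M_1\otimes\mathcal M_2=\mathcal L(Q)$, trivialized compatibly at the $P_i$. Identify their fibers at $Q$ with $\mathbb F_{q^\mu}$, and let $\lambda$ be uniform in this field.

Consider the pairs of sections $(s_1,s_2)$ with $s_2(Q)=\lambda s_1(Q)$. They form a space of dimension at least $2(\nu+1-g)-\mu=k$. Let $E\subseteq V^n$ be its evaluation. The determinant of two such pairs vanishes at $Q$, so $E\wedge E\subseteq B_0$.

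A nonzero pair of sections does not vanish at $Q$, so it satisfies the condition with probability at most $q^{-\mu}$. Each $v\in V^n$ is the evaluation of $q^{2(\nu+1-g-n)}$ pairs. Thus $\Pr[v\in E]\le q^{k-2n}$ for $v\neq0$. The same count with $v=0$ shows that evaluation is injective on our space with probability at least $1-q^{k-2n}$.

**The code.** Let $\phi:V^n\to\mathbb F_q^n$ be an independent uniform linear map, and put
$$\mathbb C=\{(v,\phi(v)+b):v\in E,\ b\in B\}.$$
This is a subgroup because $E\wedge E\subseteq B$. For $v\ne0$ the vector $\phi(v)$ is uniform, which gives (3). ∎

## IV. Classical and Classical-Quantum Group Coding

**Theorem 1.** *For every odd $q$ and every confusable CQ channel with input alphabet $G$,*
$$\max\Big\{I_{\rm ab},\min\Big\{I_G,\,2I_Z-\frac1{A(q)}\Big\}\Big\}\le C\le\max\big\{I_{\rm ab},\min\{I_G,2I_Z\}\big\}.$$
*The lower bound holds for every CQ channel.*

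**Remark 1.** For confusable channels the theorem gives the capacity exactly in two regimes. If $I_G\le2I_Z-1/A(q)$, then $C=\max\{I_{\rm ab},I_G\}$. If $I_{\rm ab}\ge\min\{I_G,2I_Z\}$, then $C=I_{\rm ab}$.

### A. Achievability

The rate $I_{\rm ab}$ is achieved by random linear codes with a random shift inside the best coset, since their codewords are pairwise independent. It remains to treat rates $R$ with $I_Z<R<\min\{I_G,2I_Z-1/A(q)\}$.

Choose $R_Z<I_Z$ so that $R-R_Z+1/A(q)<R_Z$. Take curves with $g/n\to1/A(q)$, and apply Lemma 2 with $m/n\to R_Z$ and $k/n\to R-R_Z$. Shift the code by an independent uniform element of $G^n$. The transmitted word $X^n$ is then uniform and independent of $\mathbb C$.

We use the two-layer decoder of [24]. Fix a small $\delta>0$. Let $\rho_{[x]}$ be the average output on the coset $xZ^n$, and let $\bar\rho$ be the average output on $G^n$. Define three spectral projectors:

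- $\Pi_x$ projects onto the eigenvalues of $\rho_x$ that are at least $q^{-n(H(Y|X)+\delta)}$.
- $\Pi_{[x]}$ projects onto the eigenvalues of $\rho_{[x]}$ that are at most $q^{-n(H(Y|XZ)-\delta)}$.
- $\Pi$ projects onto the eigenvalues of $\bar\rho$ that are at most $q^{-n(H(Y)-\delta)}$.

By the law of large numbers, each accepts the channel output with average probability tending to one. Decode with the square-root measurement of the operators $T_x=\Pi\,\Pi_x\Pi$. By the gentle measurement lemma, replacing $\rho_x$ by $\rho_x'=\Pi_{[x]}\rho_x\Pi_{[x]}$ changes the average error by $o(1)$. The Hayashi–Nagaoka inequality [23] then bounds the error by
$$o(1)+4\sum_{c\ne0}\Pr[c\in\mathbb C]\;\mathbb E\operatorname{tr}\big[T_{X^nc}\,\rho'_{X^n}\big].$$

The average of $\rho'_x$ over a coset of $Z^n$ is $\Pi_{[x]}\rho_{[x]}\Pi_{[x]}$, and its average over $G^n$ is at most $\bar\rho$. Also $\operatorname{tr}\Pi_x\le q^{n(H(Y|X)+\delta)}$. So the expected trace has average at most $q^{-n(I_Z-2\delta)}$ over $c\in Z^n$, and at most $q^{-n(I_G-2\delta)}$ over $c\in G^n$. By (3), the error is at most
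$$o(1)+28n\,q^{m-n(I_Z-2\delta)}+4\,q^{k+m-n(I_G-2\delta)},$$
which tends to zero. ∎

### B. Converse

Let $x\mathbb C$ have average error $\epsilon$, and let $\mathbb C$ have minimum distance $d$. Let $F>0$ be the least squared fidelity between two channel outputs. Pairing each codeword with its translate by a word of weight $d$ gives $\epsilon\ge F^d/4$. Thus $d\to\infty$ as $\epsilon\to0$.

Call a coordinate *full* if $\mathbb C$ projects onto $G$ there, and let $n_1$ be the number of full coordinates. Project $\mathbb C$ to $V^{n_1}$ on these coordinates, with image $E$ and kernel $\mathbb C_0$. The commutator subgroup of $\mathbb C$ is supported on the full coordinates, where it equals $B=E\wedge E$.

For any linear subgroup $\mathbb C'\le\mathbb C$, reveal the coset $X^n\mathbb C'$ to the decoder. Fano's inequality, the Holevo bound and subadditivity give
$$\dim\mathbb C'\le I(X^n;Y^n\mid X^n\mathbb C')+\zeta n\le\sum_iI(X_i;Y_i\mid X^n\mathbb C')+\zeta n,\tag{4}$$
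where $\zeta=3\epsilon+1/n$.

Apply this to $B$ and to $\mathbb C_0$. At a full coordinate, $X_i$ is uniform and both subgroups project into $Z$, so the term is at most $I_Z$. At any other coordinate, the term is zero for $B$ and at most $I_{\rm ab}$ for $\mathbb C_0$. Together with Lemma 1, this gives
$$\dim B\le n_1I_Z+\zeta n,\qquad \dim\mathbb C_0\le n_1I_Z+(n-n_1)I_{\rm ab}+\zeta n,\qquad\dim E\le\dim B+\frac nd.\tag{5}$$

Since $\dim\mathbb C=\dim E+\dim\mathbb C_0$, we get $C\le\max\{I_{\rm ab},2I_Z\}$. Taking $\mathbb C'=\mathbb C$ in (4) gives $C\le\max\{I_{\rm ab},I_G\}$. The two bounds together are the upper bound of the theorem. ∎

## V. Group Coding over Erasure Channels

Let $\mathcal N_{u,t}$ be the channel that, on input $(v,z)$, reveals $v$ with probability $u$ and independently reveals $z$ with probability $t$. Components that are not revealed are erased. For this channel,
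$$I_G=2u+t,\qquad I_Z=t,\qquad I_{\rm ab}=u+t.$$

**Theorem 2.** *Fix $0<u\le1/15$ and $\eta>0$. There is $\epsilon_0>0$ such that, for every odd prime power $q\ge1/\epsilon_0$ and every $t\in[2u-\epsilon_0,\,2u]$, the group capacity of $\mathcal N_{u,t}$ satisfies*
$$2t-\frac1{A(q)}\le C\le2t-\frac{1-\eta}{A(q)}.$$

**Remark 2.** Take $t=2u$ and let $q=p$ be prime. Then $A(p)\sim1/(4u-C)$ as $p\to\infty$. The right side is defined using only finite groups and an erasure channel.

In the rest of the paper, $o(\cdot)$ refers to a sequence in which $q\to\infty$. A *$\rho$-random set* contains each coordinate independently with probability $\rho$.

**Definition 1.** A sequence of subspaces $U\subseteq(\mathbb F^b)^n$, with $b\in\{1,2\}$, is *flat with threshold $\rho$* if $\dim U$ and $\mathbb E\dim U|_S$ both equal $b\rho n+o(n)$, where $S$ is $\rho$-random.

The following sharpening of Lemma 1 is proved in the Appendix.

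**Proposition 1.** *Fix $0<u\le1/15$, and let $q\to\infty$ through odd prime powers. For each $q$, let $E\subseteq V^n$ be an $\mathbb F_q$-subspace of rank two at every coordinate, and put $B=E\wedge E$. Suppose that $E$ is flat with threshold $u$, that $B$ is flat with threshold $2u$, and that $B$ has minimum distance $d\ge qL_q$. Then*
$$\dim B-\dim E\ge(1-o(1))\,\frac n{A(q)}.$$

*Proof of Theorem 2.* The lower bound follows from Theorem 1. Suppose that the upper bound fails along a sequence with $q\to\infty$, $t\le2u$ and $t\to2u$. For each member of the sequence, choose a codebook with
$$\dim\mathbb C>\Big(2t-\frac{1-\eta}{A(q)}\Big)n.\tag{6}$$
Take it long enough and reliable enough that $\zeta\le1/q$ and $d\ge qL_q$, in the notation of Section IV-B. Since $A(q)\to\infty$, (5) and (6) force
$$n_1=n-o(n),\qquad\dim E=2un+o(n),\qquad\dim B=2un+o(n).$$

For the commutator subgroup, the first mutual information in (4) is the expected rank of $B$ on a $t$-random set. Hence $B$ is flat with threshold $2u$.

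For the whole code, the revealed central coordinates carry at most $tn$ units of information. So, for a $u$-random set $S$,
$$\dim\mathbb C\le\mathbb E\dim E|_S+2(n-n_1)+tn+\zeta n.$$
Hence $E$ is flat with threshold $u$.

Proposition 1 and the first two inequalities in (5) now give
$$\dim\mathbb C\le2tn_1+(u+t)(n-n_1)-(1-o(1))\frac n{A(q)}+\frac{2n}q .$$
Since $u\le t$ and $A(q)\le\sqrt q$, this contradicts (6). ∎

## VI. Examples

**Example 1.** If $2u+1/A(q)\le t<1$, Theorem 1 gives $C=2u+t$ for $\mathcal N_{u,t}$, which is its Shannon capacity. For $q=121$, $u=0.2$ and $t=0.5$, the group capacity is $0.9$. Abelian group codes over the same $G$ reach only $0.7$.

**Example 2.** Send $v$ and $z$ through separate CQ channels whose Holevo informations under uniform inputs are $\chi_1$ and $\chi_2$. Then $I_G=\chi_1+\chi_2$ and $I_Z=\chi_2$. Group codes achieve $\chi_1+\chi_2$ whenever $\chi_2-\chi_1\ge1/A(q)$.

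**Example 3 (squares of linear codes).** Fix $u\le1/15$. Suppose that, with probability tending to one, linear codes $U\subseteq\mathbb F_q^n$ are recoverable from a $u$-random set and their squares $U^2$ are recoverable from a $2u$-random set. Add random vectors to $U^2$ to obtain a recoverable code $B$ whose rate tends to $2u$. Then $U\times U\times B$ is a reliable group code for $\mathcal N_{u,2u}$. By Theorem 2, the limiting rate of $U$ is at most
$$u-\frac{1-o(1)}{2A(q)}\le u-\frac{1-o(1)}{2\sqrt q}\qquad(q\to\infty).$$
In this range, the Drinfeld–Vlăduţ bound therefore constrains all linear codes with decodable squares.

## Appendix: Proof of Proposition 1

Put $k=un$. We turn the coordinates of the code into rational points of a projective space (Part B), and show that almost all of them lie on a curve (Part C). We then bound the degree of this curve and remove its exceptional components (Parts D and E). Finally we bound its total genus in terms of $\dim B-\dim E$ (Part F).

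Scalars are extended to $\mathbb F$ unless we say otherwise. A *general* element is one in a suitable nonempty Zariski-open set.

### A. Flat codes

Flatness is unaffected by changing the subspace in $o(n)$ dimensions, deleting $o(n)$ coordinates, or rescaling coordinates.

**Lemma 3.** *Let $U$ be flat with threshold $\rho>0$, and let $S$ be $\rho$-random.*

*(a) With probability $1-o(1)$, there is $S'\subseteq S$ with $|S\setminus S'|=o(n)$ such that $U_{S'}$ has full rank at all but $o(n)$ coordinates outside $S$.*

*If $b=1$, the following also hold.*

*(b) For every set $\Omega$, $\dim U|_\Omega\ge\rho|\Omega|-o(n)$.*

*(c) For fixed $D$, any family of disjoint, linearly dependent coordinate sets of size at most $D$ has $o(n)$ members.*

*(d) For fixed $m\le1/\rho$, $\dim U^m\ge m\rho n-o(n)$. If $\rho\le1/2$, then general $w_0,w_1\in U$ satisfy $\dim(w_0U+w_1U)\ge2\rho n-o(n)$.*

*Proof.* (a) This is the area argument of [25]. Let $S_s$ be $s$-random, and let $r_i(s)$ be the expected rank at coordinate $i$ of $U_{S_s\setminus\{i\}}$. The derivative of $\mathbb E\dim U|_{S_s}$ is $\sum_ir_i(s)$. Thus the nonnegative, nondecreasing function $\sum_i(b-r_i(s))$ has integral $o(n)$ over $[0,\rho]$. It is therefore $o(n)$ at some $s=\rho-o(1)$. Thin $S$ to an $s$-random set $S'$ and apply Markov's inequality.

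(b), (c) The defect $|S|-\dim U|_S$ has mean $o(n)$. The rank of $U$ on $\Omega$ is at least $|\Omega\cap S|$ minus this defect, which gives (b). Each set in (c) lies in $S$ with probability at least $\rho^D$, and then contributes at least one to the defect.

(d) Take disjoint $\rho$-random sets $S_1,\dots,S_m$. By (a), choose $y_j\in U$ whose zero set differs from $S_j$ in $o(n)$ places. Delete these exceptional places and restrict to $\bigcup_j S_j$. The space $(\prod_{l\ne j}y_l)\,U$ is then supported on $S_j$ and has rank $\rho n-o(n)$. These ranks add, which proves the first claim. The case $m=2$ proves the second claim for one pair, and hence for a general pair. ∎

### B. Reduction to a scalar code

All choices in this part are made over $\mathbb F_q$.

**Lemma 4.** *There are $c,c'\in E$ such that $c\wedge c'$ has $o(n)$ zeros and*
$$\dim(E\wedge c+E\wedge c')\le k+o(n).$$

*Proof.* Take a $u$-random set $S$, with $S'$ given by Lemma 3(a) for $E$. The set $S$ extends to a $2u$-random set, and its complement contains one. So we can fix $S$ with two further properties:

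- $B_{S'}$ has dimension $k+o(n)$ and is flat on $S^c$ with threshold $u/(1-u)$.
- Restriction to $S^c$ has a kernel of dimension $o(n)$ on both $E$ and $B$.

Two uniform vectors of $V$ are dependent with probability at most $2/q$. Hence some $a,a'\in E_{S'}$ have $\Delta=a\wedge a'$ nonzero on a set $\Omega_0\subseteq S^c$ with $|S^c\setminus\Omega_0|=o(n)$.

The map $y\mapsto(y\wedge a',\,a\wedge y)$ sends $E$ into $B_{S'}\oplus B_{S'}$. Its kernel has dimension $o(n)$, so its image has codimension $o(n)$. There is therefore a subspace $B'\subseteq B_{S'}$ of codimension $o(n)$, with linear maps $c,c':B'\to E$, such that on $\Omega_0$
$$c(\beta)=(\beta/\Delta)\,a,\qquad c'(\beta)=(\beta/\Delta)\,a'.$$

The word $c(\beta)\wedge c'(\beta)\in B$ restricts to $\beta^2/\Delta$. By polarization and Lemma 3(d), these words span a subspace of $B$ of codimension $o(n)$. By Lemma 3(b), they have $o(n)$ common zeros. A nonzero quadratic form vanishes at a uniform point with probability at most $2/q$. So for some $\beta$, the single word $c(\beta)\wedge c'(\beta)$ has $o(n)$ zeros.

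For this $\beta$, the space $E\wedge c(\beta)+E\wedge c'(\beta)\subseteq B$ restricts on $\Omega_0$ into $(\beta/\Delta)B_{S'}$. Its dimension is thus at most $k+o(n)$. ∎

Let $\Omega$ be the support of $c\wedge c'$. On $\Omega$, write each $y\in E$ as $y_1c+y_2c'$. Let $W\subseteq\mathbb F_q^\Omega$ be the span of all the $y_1$ and $y_2$. By Lemma 4, $\dim W\le k+o(n)$. Hence $E|_\Omega\subseteq W\oplus W$ has codimension $o(n)$, and $W$ is flat with threshold $u$. Put
$$U=\{w\in W:\ (w,0)\in E|_\Omega\text{ and }(0,w)\in E|_\Omega\}.$$
Then $(c\wedge c')\,UW\subseteq B|_\Omega$, and
$$1\in U,\qquad\dim W/U=o(n),\qquad\dim UW\le2k+o(n).\tag{7}$$

Evaluation at $i\in\Omega$ defines a rational point $P_i$ of the projective space $\mathbb P(W^*)$. By Lemma 3(c), there are $n-o(n)$ distinct such points. Let $\mathcal Q\subseteq\mathbb P(W^*)$ be the common zero set of all quadrics through the points $P_i$. It is defined over $\mathbb F_q$.

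### C. The points lie on a curve

**Lemma 5.** *All but $o(n)$ of the points $P_i$ lie on curves contained in $\mathcal Q$.*

*Proof.* Choose general $w_0,w_1\in U$. Then $w_0$ has no zeros. In this proof only, divide $U$ and $W$ by $w_0$, and put $f=w_1/w_0$. Thus $1,f\in U$. By (7) and Lemma 3(d), $U+fU$ has codimension $o(n)$ in $UW$. Let $\mathcal P_j$ be the span of $1,f,\dots,f^j$.

**Step 1: An exact inclusion.** We claim that every $U'\subseteq U$ of codimension $o(n)$ contains a subspace $U''$ of codimension $o(n)$ such that
$$(U'')^2\,W\subseteq\mathcal P_1(U')^2.\tag{8}$$

For each linear functional $\varphi$ on $\mathbb F^\Omega$ that vanishes on $\mathcal P_1(U')^2$, define
$$M_\varphi:U'\to(U'W)^*,\qquad M_\varphi(y)(z)=\varphi(yz).$$
Every $M_\varphi(y)$ vanishes on $U'+fU'$, so $M_\varphi$ has rank $o(n)$. Choose $\varphi_0$ of maximal rank, and let $U''=\ker M_{\varphi_0}$.

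As in [22], maximality implies that $M_\varphi(U'')\subseteq\operatorname{im}M_{\varphi_0}$ for every $\varphi$. Otherwise $M_{\varphi_0}+sM_\varphi$ would have larger rank for general $s\in\mathbb F$.

Let $y'\in U''$ and $w\in W$. Every functional in $\operatorname{im}M_{\varphi_0}$ vanishes at $y'w$, because
$$M_{\varphi_0}(y)(y'w)=M_{\varphi_0}(y')(yw)=0\qquad(y\in U').$$
Hence $\varphi(y''y'w)=0$ for all $y''\in U''$ and all $\varphi$. This proves (8).

Iterating from $U_0=U$, we obtain subspaces $U_j$ of codimension $o(n)$ with
$$U_j^2\,W^j\subseteq\mathcal P_jU^2\qquad(j\le12).\tag{9}$$
Put $T=UW$, and let $x$ be the square of a general element of $U_4$. By Lemma 3(b), $x$ has $o(n)$ zeros. By (9),
$$x\,T^2\subseteq\mathcal P_4T.\tag{10}$$

**Step 2: An algebra over a polynomial ring.** Let $\mathcal A=T\otimes\mathbb F[\tau]$, and let $\operatorname{ev}:\mathcal A\to\mathbb F^\Omega$ substitute $f$ for $\tau$. Using (10) on a basis of $T$, define a commutative $\mathbb F[\tau]$-bilinear product $\circ$ on $\mathcal A$ such that
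$$\operatorname{ev}(\alpha\circ\beta)=x\operatorname{ev}(\alpha)\operatorname{ev}(\beta),$$
and such that products of elements of $T$ have degree at most 4 in $\tau$. This product need not be associative.

Let $J_0$ be the submodule generated by the elements of $\ker\operatorname{ev}$ of degree at most 8. It contains every associator $(\alpha\circ\beta)\circ\gamma-\alpha\circ(\beta\circ\gamma)$. Consequently
$$J=J_0+\mathcal A\circ J_0$$
is an ideal. It lies in $\ker\operatorname{ev}$ and is generated as a module in degree at most 12. The quotient $R=\mathcal A/J$ is a commutative and associative $\mathbb F[\tau]$-algebra, possibly without a unit.

**Step 3: The torsion of $R$ is small.** Choose $T_0$ with $U\subseteq T_0\subseteq T$, $\dim T_0=k+o(n)$ and $T=T_0+fU$. Modulo $J_0$, each element of $T$ equals an element of $T_0\otimes\mathbb F[\tau]$ of degree at most one. So $R$ is the quotient of $T_0\otimes\mathbb F[\tau]$ by relations that have degree at most 13 and lie in $\ker\operatorname{ev}$.

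The elements of degree at most 13 form a space of dimension $14k+o(n)$. By (9), its evaluation is
$$\mathcal P_{13}T_0\supseteq\mathcal P_{12}U^2\supseteq U_{12}^{14}.$$
This has dimension at least $14k-o(n)$ by Lemma 3(d), since $14u<1$. Thus $o(n)$ relations suffice.

The $\mathbb F$-dimension of the torsion of $R$ is at most the degree of a nonzero minor of largest size in the relation matrix. It is therefore $o(n)$.

**Step 4: The curve.** Adjoin a unit to get $R^+=\mathbb F[\tau]\oplus R$. Its spectrum is finite over the $\tau$-line. Each isolated point gives a direct factor of finite dimension, which is torsion. So there are $o(n)$ isolated points.

Let $\bar w\in R$ be the class of $w\in W$. On the open set $\bar1\ne0$, the functions $\bar w/\bar1$ define a map to $\mathbb P(W^*)$. Its image lies in $\mathcal Q$: if $\sum_l w_lw_l'=0$ in $\mathbb F^\Omega$, then $\sum_lw_l\circ w_l'\in J_0$. Also $\bar f/\bar1=\tau$, so the map contracts no curve.

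If $x_i\ne0$, the assignments $\tau\mapsto f_i$ and $\alpha\mapsto x_i\operatorname{ev}(\alpha)_i$ define a point of this open set, and it maps to $P_i$. All but $o(n)$ of these points are nonisolated, which proves the lemma. ∎

Choose one irreducible curve in $\mathcal Q$ through each of these points, and add all conjugates of the chosen curves over $\mathbb F_q$. Call the resulting distinct curves $\mathcal Y_1,\dots,\mathcal Y_r$. Let $d_j$ be their degrees and $F_j$ their function fields over $\mathbb F$.

Each $\mathcal Y_j$ contains some $P_i$, so $1\in W$ does not vanish identically on it. Since $\mathcal Y_j\subseteq\mathcal Q$, restriction to $\mathcal Y_j$ is well defined on $W^2$ as well as on $W$.

### D. The degree of the curve

We use the following standard fact twice. Let $\pi$ be a finite map from a smooth, possibly disconnected, projective curve to $\mathbb P^1$, and let $H$ be a space of sections of a line bundle $\mathcal L$. Then
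$$\dim_{\mathbb F(\pi)}\mathbb F(\pi)H=\text{the rank of }H\text{ on a general fiber of }\pi,\tag{11}$$
where the fiber is taken as a divisor. Both sides equal the generic rank of $H\otimes\mathcal O_{\mathbb P^1}\to\pi_*\mathcal L$.

**Lemma 6.** *We can discard a conjugation-invariant family of components, containing $o(n)$ of the points, so that the remaining ones satisfy*
$$\sum_jd_j\le k+o(n).\tag{12}$$

*Proof.* Choose new general $w_0,w_1\in W$. Then $\pi=w_1/w_0$ is separable of degree $d_j$ on $\mathcal Y_j$, and $w_0U+w_1U$ has codimension $o(n)$ in $UW$.

Let $K=\mathbb F(\pi)$. Let $\Gamma_j$ be the set of the $d_j$ embeddings of $F_j$ into $\bar K$ over $K$, and let $\Gamma$ be the disjoint union of the $\Gamma_j$. Evaluating the functions $w/w_0$ gives codes $\mathbf U\subseteq\mathbf W\subseteq\bar K^\Gamma$ of full support. On $\Gamma$, multiplication by $\pi$ is a scalar, so
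$$\dim\mathbf{UW}\le\dim\mathbf U+o(n)\le k+o(n).$$
By (1), the blocks of $\mathbf{UW}$ satisfy $\sum_b(\dim\mathbf W|_b-1)=o(n)$.

Distinct elements of $\Gamma$ are distinct projective points. So every block with more than one element has $\dim\mathbf W|_b\ge2$, and $\mathbf W$ has rank $o(n)$ on the union of these blocks.

The union of the singleton blocks is invariant under $\operatorname{Aut}(\bar K/K)$, which is transitive on each $\Gamma_j$. It is therefore a union of sets $\Gamma_j$. The corresponding components have total degree at most $\dim\mathbf{UW}\le k+o(n)$.

On the union of the other components, (11) shows that $W$ has rank $o(n)$ on a general fiber. A linear form vanishing on two general fibers has $2d_j$ zeros on $\mathcal Y_j$, so it vanishes identically there. Thus $W$ has rank $o(n)$ on these components, and by Lemma 3(b) they contain $o(n)$ points. Their conjugates contain the same rational points, so we discard those too. ∎

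### E. Exceptional components

Assign each of the remaining $n-o(n)$ distinct points to one component containing it, using only one component from each conjugacy class. Let $\Omega_j$ be the set of coordinates assigned to $\mathcal Y_j$, with one coordinate for each point. Counting sections on the normalization gives
$$\dim W^m|_{\Omega_j}\le md_j+1.\tag{13}$$

**Step 1: There are $o(n)$ components.** Fix $D$. By (13), any $d_j+2$ coordinates of $\Omega_j$ are dependent for $W$. Lemma 3(c) gives
$$\sum_{d_j\le D}|\Omega_j|\le\sum_{d_j\le D}(d_j+1)+o(n)\le2\sum_{d_j\le D}d_j+o(n).$$
Together with Lemma 3(d) and (13), this yields
$$3k-o(n)\le\dim W^3\le2\sum_{d_j\le D}d_j+\Big(3+\frac1D\Big)\sum_{d_j>D}d_j+o(n).$$
By (12), $\sum_{d_j\le D}d_j\le k/D+o(n)$. So $r\le2k/D+o(n)$ for every $D$, and $r=o(n)$.

Since $W$ has rank $k-o(n)$ on $\bigcup_j\Omega_j$, it follows that
$$\sum_j\big(d_j+1-\dim W|_{\Omega_j}\big)=o(n),\tag{14}$$
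where each term is nonnegative. By (13) and Lemma 3(b), a family of components of total degree $o(n)$ carries $o(n)$ points. We may discard such families freely.

**Step 2: Components not defined over $\mathbb F_q$.** In each nontrivial conjugacy class, at least half of the components have $\Omega_j=\emptyset$. By (14), these classes have total degree $o(n)$. We discard them.

**Step 3: Components with fewer than $d$ assigned points.** For $\lambda\in B^\perp$, consider the block-diagonal form
$$\langle w,w'\rangle=\sum_j\sum_{i\in\Omega_j}\lambda_i\,(c\wedge c')_i\,w_iw_i'\qquad\text{on }\ \bigoplus_jW|_{\Omega_j}.$$

For $w,w'\in U$, lift $(w,0)$ and $(0,w')$ linearly to $E$. The wedge of the lifts is orthogonal to $\lambda$. So on $U$ the form equals a sum over the $o(n)$ coordinates outside $\bigcup_j\Omega_j$, and has rank $o(n)$. The image of $U$ has codimension $o(n)$ in the direct sum, by (12) and (13). Hence the whole form has rank $o(n)$.

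If $|\Omega_j|<d$, then $B^\perp$ projects onto $\mathbb F^{\Omega_j}$, because $B$ has minimum distance $d$. Taking $\lambda|_{\Omega_j}$ to be the indicator of an information set of $W|_{\Omega_j}$ makes the $j$th block nondegenerate. A general $\lambda$ therefore makes all such blocks nondegenerate at once.

It follows that these blocks have total dimension $o(n)$. By (14), their components have total degree $o(n)$. We discard them, and now
$$r\le n/d.\tag{15}$$

**Step 4: Components with few sections.** Take the elements of $U$ that vanish on $\mathcal Y_1,\dots,\mathcal Y_{j-1}$, restrict them to $\mathcal Y_j$, and let $k_j$ be the dimension of the resulting space. Then $k_j\le d_j+1$ and $\sum_jk_j\ge k-o(n)$, so
$$\sum_j(d_j+1-k_j)=o(n).\tag{16}$$
The components with $k_j\le d_j/2+1$ thus have total degree $o(n)$. Discarding them can only increase the other $k_j$. We may therefore assume (16) together with
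$$k_j>d_j/2+1\qquad\text{for all }j.\tag{17}$$

**Step 5: Rational points of the normalizations.** Let $\mathcal X_j$ be the normalization of $\mathcal Y_j$. It is a smooth, geometrically irreducible curve over $\mathbb F_q$. Let $g_j$ be its genus, and let $s_j$ count the points of $\mathcal Y_j$ with at least two preimages. Every other rational point of $\mathcal Y_j$ lifts to a rational point of $\mathcal X_j$.

Through any $k_j-1$ points of $\mathcal Y_j$ there passes a hyperplane not containing $\mathcal Y_j$. Including as many multiple points as possible, and counting zeros on $\mathcal X_j$, gives
$$k_j-1+\min\{s_j,k_j-1\}\le d_j.$$
By (17), $s_j\le d_j+1-k_j$. So (16) gives $\sum_j|\mathcal X_j(\mathbb F_q)|\ge n-o(n)$. By (2), (15) and $d\ge qL_q$, we conclude that
$$\sum_jg_j\ge(1-o(1))\,\frac n{A(q)}.\tag{18}$$

### F. The genus of the curve

The next lemma is a two-space form of Castelnuovo's count; compare [14], [16].

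**Lemma 7.** *Let $H_1,H_2$ be spaces of sections of a line bundle of degree $\ell$ on a smooth irreducible projective curve of genus $g$ over $\mathbb F$. Suppose that both have dimension greater than $\ell/2+1$. Then*
$$\dim H_1H_2\ge\dim H_1+\dim H_2+g-1.$$

*Proof.* Let $H_i$ generate the line bundle $\mathcal L_i$, of degree $e_i\le\ell$. By symmetry, assume $e_1\ge e_2$. Choose $y,y'\in H_1$ that generate $\mathcal L_1$. Then $\pi=y/y'$ has degree $e_1$. Let $F$ be the function field of the curve, and let $K=\mathbb F(\pi)$.

The sections in $H_i$ that vanish on a fiber of $\pi$ form a space of dimension at most one. By (11), $\dim_KKH_i>e_1/2$ for $i=1,2$.

For each nonzero $K$-linear functional $\varphi$ on $F$, the form $\varphi(\alpha\beta)$ is nondegenerate, so it cannot vanish on $KH_1\times KH_2$. Hence $KH_1H_2=F$. By (11), $H_1H_2$ has rank $e_1$ on a general fiber $\pi=s$.

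The kernel of restriction to this fiber contains $(y-sy')H_2$, so $\dim H_1H_2\ge e_1+\dim H_2$. By Clifford's theorem, $\mathcal L_1$ is nonspecial. Riemann–Roch then gives $e_1\ge\dim H_1+g-1$. ∎

We now finish the proof of Proposition 1. The inclusions $E|_\Omega\subseteq W\oplus W$ and $B|_\Omega\subseteq(c\wedge c')W^2$, followed by restriction to $\mathcal Y_j$, give linear maps
$$\varphi_j:E\to F_j^2,\qquad\psi_j:B\to F_j,\qquad\psi_j(y\wedge y')=\varphi_j(y)\wedge\varphi_j(y').$$
Let $E^{(j)}$ and $B^{(j)}$ be the common kernels of the first $j$ maps of each kind. Then $E^{(j)}\wedge E\subseteq B^{(j)}$.

Fix $j$. Let $H_1=\{y:(y,0)\in\varphi_j(E^{(j-1)})\}$, and let $H_2$ be the projection of $\varphi_j(E^{(j-1)})$ to the second entry. Their dimensions add up to $\dim E^{(j-1)}/E^{(j)}$. Both spaces lie in the restriction of $W$ to $\mathcal Y_j$, and both have dimension at least $k_j$ by the definition of $U$. Moreover $H_1H_2\subseteq\psi_j(B^{(j-1)})$. By (17) and Lemma 7,
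$$\dim B^{(j-1)}/B^{(j)}\ge\dim E^{(j-1)}/E^{(j)}+g_j-1.$$

For the last kernels, Lemma 1 gives $\dim B^{(r)}\ge\dim E^{(r)}-n/d$. Adding these inequalities and using (15) and (18), we obtain
$$\dim B-\dim E\ge\sum_jg_j-\frac{2n}d\ge(1-o(1))\,\frac n{A(q)}.$$
The last step uses $d\ge q$ and $A(q)\le\sqrt q$. ∎
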